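\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}

\title{Kakutani's Separation Theorem Has No Finite Approximation in Dimension Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Kakutani closure system, any two disjoint closed sets are separated by complementary closed sets. Finite systems of this kind have been proposed as a discrete counterpart of linear classification. We determine when they can approximate Euclidean convexity. In the plane, line arrangements give approximations of any accuracy and of polynomial size. Our main result is that in dimension three and higher there are no accurate approximations of any finite size: the closure of some set is at Hausdorff distance at least $cr$ from its convex hull, where $r$ is the inradius of the domain and $c>0$ is an absolute constant. Nothing is assumed about the ground set or the VC-dimension of the half-spaces. The proof shows that exact separation improves the accuracy of an approximate coordinate system, which leads to an infinite descent. We give consequences for point sets, linear classifiers, and integer grids. We also show that bipartite Kakutani graphs are not closed under partial cube minors, contrary to a statement in the literature.
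\end{abstract}

\section{Introduction}

This paper asks whether there is a \emph{finite} closure system whose closures are close to Euclidean convex hulls and in which any two disjoint closed sets are separated by a half-space. The separation property comes from Kakutani's theorem for real vector spaces~\cite{Kakutani}, and closure systems that have it are called \emph{Kakutani}.

Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} proposed half-space separation in finite closure systems as an adaptation of linear classification. They showed that the problem is NP-hard, and that their greedy algorithm always solves it precisely in the Kakutani systems. They also observed that the obvious discretization of the convex hull, $A\mapsto\conv(A)\cap E$ on a finite set $E\subset\R^d$, need not be Kakutani. One may hope to repair this by adding points and changing closures slightly. Finite Kakutani systems would then have the geometry that motivates them as a limiting case.

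We show that this is possible exactly when $d\le2$. The positive direction is a short application of Helly's theorem. The negative direction is our main result (Theorem~\ref{thm:main}): for $d\ge3$, the error of a finite Kakutani approximation is at least a fixed fraction of the inradius of its domain, \emph{however many points are used}. The closure operator may be arbitrary, and any number of elements may occupy the same position. In particular, the ground set may carry additional coordinates that the Euclidean picture does not show.

The difficulty is that an approximation says nothing about scales below its error, and it is at those scales that finiteness must be contradicted. Our proof uses the exactness of separation to gain precision. Starting from approximate coordinates on a bipyramid, we construct two almost parallel half-spaces that cross much more sharply than the coordinates can measure. Further separations transfer this sharpness to a whole family of half-spaces. That family provides coordinates of the same relative accuracy on a much flatter bipyramid, so the construction can be repeated forever.

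Section~\ref{sec:related} reviews related work and Section~\ref{sec:prelim} sets up the notation. Section~\ref{sec:models} defines finite models, treats the plane, and states the main theorem, which is proved in Section~\ref{sec:proof}. Section~\ref{sec:domain} turns to point sets, grids, and graphs. Open questions are collected in Section~\ref{sec:conclusion}.

\section{Related Work}\label{sec:related}

The Kakutani property is the separation axiom $S_4$ of abstract convexity~\cite{vandeVel}. Ellis~\cite{Ellis} and Chepoi~\cite{Chepoi94} related it to the Pasch axiom. Much of the algorithmic work following~\cite{SHW} concerns particular graph convexities~\cite{BCET,Chepoi24,Nair}. Exact separation theorems on integer points are available for restricted families of convex sets~\cite{Murota}. Kashimura, Numata, and Takemura~\cite{KNT} give conditions for separating integer points by a hyperplane that work for finite planar sets but fail in higher dimensions. These results concern specific notions of convexity, whereas our lower bound applies to every closure operator.

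Obstructions to \emph{exact} finite models are known. Closing a planar point set under intersections of segments produces infinitely many points, except for a few configurations~\cite{GK}, and separation in oriented matroids depends on intersection properties that may fail~\cite{BW}. Such arguments rely on exact incidences or a fixed rank. Neither is available here, and indeed the planar obstruction disappears once a small error is allowed. For bipartite graphs, a characterization of the Kakutani property by forbidden minors is stated in~\cite{Chepoi94,CKM}. We do not use it, for a reason given in Section~\ref{sec:graphs}.

Combining exact axioms with a small Hausdorff error is the aim of work on consistent digital segments. These exist in the plane with logarithmic error~\cite{CPS}. In higher dimensions, Chiu and Korman~\cite{CK} proved a linear lower bound for one family of constructions, and a bound of $\Omega(\log^{1/(d-1)}N)$ holds for all of them~\cite{CKST}. Their axioms do not include separation. The closest precedents for the form of our theorem are algebraic. Turing~\cite{Turing} showed that a compact connected Lie group that can be approximated by finite groups is abelian. Glebsky, Gordon, and Henson~\cite{GGH} showed that the real field cannot be approximated by finite associative rings. We know of no earlier result of this kind for convexity.

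\section{Preliminaries}\label{sec:prelim}

\paragraph{Closure Systems}
A \emph{closure system} on a finite set $E$ is a family of subsets, called \emph{closed}, that contains $E$ and is closed under intersection. We write $\rho(A)$ for the smallest closed superset of $A$ and denote the system by $(E,\rho)$. All ground sets in this paper are finite.

\paragraph{Separation in Closure Systems}
A \emph{half-space} is a closed set with closed complement. The system is \emph{Kakutani} if for any two disjoint closed sets some half-space contains the first and misses the second. The closed subsets of a closed set $Y$ form a closure system on $Y$. It inherits the Kakutani property, because half-spaces can be intersected with $Y$. If $a$ and $b$ are half-spaces of $Y$, then $a\cap b$, $a\setminus b$, and $Y\setminus(a\cup b)$ are closed.

\paragraph{Euclidean Notation}
We write $d_H$ for the Hausdorff distance, and $D_t$ for the closed disc of radius $t$ about the origin of $\R^2$. For an affine function $v$ on $\R^2$, let $\|v\|=\max\{|v(0)|,|\nabla v|\}$. We use the following consequence of hyperplane separation. If a polytope comes within distance $t$ of every point of a ball of radius $r>t$, then it contains the concentric ball of radius $r-t$.

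\section{Finite Models of Euclidean Convexity}\label{sec:models}

\begin{definition}
An \emph{$\eps$-model} in $\R^d$ is a finite closure system $(E,\rho)$ together with a map $\varphi:E\to\R^d$, not necessarily injective, such that
\[
d_H\bigl(\varphi(\rho(A)),\conv\varphi(A)\bigr)\le\eps
\qquad\text{for all non-empty }A\subseteq E.
\]
Its \emph{domain} is $\conv\varphi(E)$. If $E\subset\R^d$, we take $\varphi$ to be the inclusion.
\end{definition}

\begin{problem}\label{prob}
For which $d$ does a convex body in $\R^d$ have, for every $\eps>0$, a Kakutani $\eps$-model whose domain is within distance $\eps$ of it?
\end{problem}

Separating points from closed sets causes no difficulty in any dimension. In the plane, the same construction separates any two disjoint closed sets. The reason is the folklore fact that two disjoint convex polygons are separated by the line through a side of one of them.

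\begin{proposition}\label{prop:plane}
Let $K$ be a convex body in the unit ball of $\R^d$ and let $0<\eps<1$. There is an $\eps$-model on a set $E\subset K$ with $d_H(E,K)\le\eps$ in which every closed set is an intersection of half-spaces. For $d\le2$ it is Kakutani and $|E|=O(\eps^{-4})$.
\end{proposition}

\begin{proof}
Take an $(\eps/4)$-net of the unit sphere that contains the coordinate vectors. For each $u$ in the net, take hyperplanes normal to $u$ at spacing $\eps/(2\sqrt d)$ across the unit ball. Let $E$ contain one point of $K$ from each open cell of this arrangement that meets $K$. The closed sets are the traces on $E$ of intersections of open half-spaces of the arrangement.

A point $z\in K$ lies in the topological closure of a cell that meets $K$. The point chosen in that cell is within $\eps$ of $z$ and lies in every open half-space of the arrangement containing $z$. If $z\in\conv A$, it therefore lies in $\rho(A)$. Conversely, let $y\in E$ be at distance more than $\eps$ from $\conv A$. Some $u$ in the net satisfies $\langle u,y-x\rangle>\eps/2$ for all $x\in A$, so $y\notin\rho(A)$. Hence we have an $\eps$-model.

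Now let $d\le2$, and let $A,B$ be disjoint non-empty closed sets. Consider the open half-spaces of the arrangement that contain $A$, and those that contain $B$. Together they have no common point in $K$. By Helly's theorem, at most three of them already have none. Both families are represented among these, and one of the families is represented only once. That half-space separates $A$ and $B$. Finally, $O(\eps^{-2})$ lines have $O(\eps^{-4})$ cells.
\end{proof}

\begin{example}\label{ex:tetra}
The last argument fails in $\R^3$. Let $H_1,\dots,H_4$ be the open half-spaces beyond the four facets of a tetrahedron. The wedges $H_1\cap H_2$ and $H_3\cap H_4$ are disjoint, but no $H_i$ separates them. One can add a new half-space, or a new element that is declared to lie in both wedges. Either repair creates further closed sets that have to be separated.
\end{example}

The next theorem shows that no finite sequence of such repairs succeeds with a small error. Together with Proposition~\ref{prop:plane}, it solves Problem~\ref{prob}.

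\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ with the following property. If the domain of a Kakutani $\eps$-model contains a three-dimensional ball of radius $r$, then $\eps\ge cr$.
\end{theorem}

\section{Kakutani Models in Dimension Three}\label{sec:proof}

This section proves Theorem~\ref{thm:main}. We use a large integer $n$ and a number $\delta>0$ that is small in terms of $n$, and put
\[
s=\delta/n .
\]
Constants in $O(\cdot)$ are absolute. Those in $O_n(\cdot)$ and $\Omega_n(\cdot)$ may depend on $n$ but on nothing else. The value of $n$ is fixed in Lemma~\ref{lem:descent} in terms of absolute constants only. After that, $\delta$ is chosen small enough for all estimates. In particular, every $O_n(\delta^2)$ term below is at most $s$.

After an orthogonal projection and a similarity, we may assume that $d=3$ and that the ball has radius $40$ and centre $0$. Suppose that $(E,\rho,\varphi)$ is a Kakutani $\eps$-model with $\eps=\delta^2$. We derive a contradiction, which proves the theorem with $c=\delta^2/40$.

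Let $\pi:E\to\R^2$ consist of the first two coordinates of $\varphi$. Then
\begin{equation}\label{eq:base}
d_H\bigl(\pi(\rho(A)),\conv\pi(A)\bigr)\le\delta^2
\qquad\text{for all non-empty }A\subseteq E.
\end{equation}
For an affine function $v$ on $\R^2$ and $y\in E$, we abbreviate $v(\pi(y))$ to $v(y)$. The map $\pi$ stays fixed throughout, while the third coordinate will be replaced repeatedly.

\subsection{Charts}

Let $X_1,X_2,X_3$ be the vertices of an equilateral triangle inscribed in the equator of the ball, and let $X_\pm=(0,0,\pm40)$. Fix $x_1,x_2,x_3\in E$ with $|\varphi(x_j)-X_j|\le\eps$.

Given a closed set $Y$ and a function $h:Y\to\R$, we say that a half-space $a$ of $Y$ \emph{follows} an affine function $v$ \emph{within} $\Delta$ if
\[
h\le v+\Delta\ \text{ on }a
\qquad\text{and}\qquad
h\ge v-\Delta\ \text{ on }Y\setminus a .
\]

\begin{definition}
A \emph{chart} consists of a closed set $Y=\rho(\{x_1,x_2,x_3,x_+,x_-\})$, for some $x_\pm\in E$, and a function $h:Y\to\R$ such that, with $\psi=(\pi,h)$:
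\begin{enumerate}[label=(\roman*)]
\item $h(x_1)=h(x_2)=h(x_3)=0$ and $|\psi(x_\pm)-X_\pm|\le1$;
\item every $v$ with $\|v\|\le10^4$ is followed within $\delta$ by a half-space of $Y$.
\end{enumerate}
\end{definition}

We will show that a chart exists and that every chart yields another on a strictly smaller set.

\begin{lemma}\label{lem:start}
There is a chart.
\end{lemma}

\begin{proof}
Choose $x_\pm$ with $|\varphi(x_\pm)-X_\pm|\le\eps$. Let $h=\varphi_3-\ell$, where $\ell$ is the affine function that agrees with $\varphi_3$ at $x_1,x_2,x_3$. Then $\|\ell\|=O(\eps)$, so (i) holds. For $\|v\|\le10^4$, the function $h-v$ is affine in $\varphi$ with gradient of length $O(1)$. Since $\eps=\delta^2$, the subsets $\{h-v<-\delta\}$ and $\{h-v>\delta\}$ of $Y$ have disjoint closures. A half-space that separates them follows $v$ within $\delta$.
\end{proof}

From now on, $(Y,h)$ is an arbitrary chart. All half-spaces, and all sets of elements described by inequalities, are taken in $Y$.

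\begin{lemma}\label{lem:basic}
\begin{enumerate}[label=(\roman*)]
\item On $Y$ we have $|\pi|\le41$ and $|h|\le42$.
\item If $y,y'\in Y$ and $|\pi(y)-\pi(y')|\ge1$, then every point of the segment $[\psi(y),\psi(y')]$ is within $5\delta$ of $\psi(\rho(\{y,y'\}))$.
\item If $\|v\|\le1$, $p\in D_9$, and $|t|\le1$, then $(p,v(p)+t)$ is within $15\delta$ of $\psi(Y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{eq:base}. A half-space that follows the constant $41+2\delta$ within $\delta$ contains the five generators, and hence $Y$. Thus $h\le41+3\delta$. The lower bound is symmetric.

(ii) Let $v$ agree with $h$ at $y$ and $y'$ and have gradient parallel to $\pi(y)-\pi(y')$. By (i), $|\nabla v|\le84$ and $\|v\|<4000$. Half-spaces following $v+2\delta$ and $v-2\delta$ show, as in (i), that $|h-v|\le3\delta$ on $\rho(\{y,y'\})$. Now apply \eqref{eq:base} to $\{y,y'\}$.

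(iii) The point $z=(p,v(p)+t)$ has norm less than $15$. The bipyramid on $X_1,X_2,X_3,X_\pm$ contains the ball of radius $17$ about $0$. Hence $z$ lies in the bipyramid on the $\psi$-images of the generators, say in its upper tetrahedron. Then $z$ lies on a segment from $\psi(x_1)$ to a point $z'$ of the opposite face. We may assume that the projection of $z'$ is at least as far from $\pi(x_2)$ as from $\pi(x_3)$. The point $z'$ lies on a segment from $\psi(x_2)$ to a point $z''$ of $[\psi(x_3),\psi(x_+)]$. All three segments have projections of length greater than $20$. Three applications of (ii) approximate $z''$, $z'$, and $z$ in turn.
\end{proof}

The next lemma is a robust form of the fact that two crossing lines determine a plane. It lets us locate the half-spaces supplied by the Kakutani property.

\begin{lemma}\label{lem:pin}
Let $\|v\|\le1$ and $\delta\le\Delta\le1/2$. Let the lines $L_1,L_2\subset\R^2$ meet in $D_4$ at an angle $\theta\in[100\delta,\pi/2]$. Suppose that a half-space $a$
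\begin{itemize}
\item contains every $y$ with $\operatorname{dist}(\pi(y),L_1)\le15\delta$ and $h(y)<v(y)-\Delta$, and
\item misses every $y$ with $\operatorname{dist}(\pi(y),L_2)\le15\delta$ and $h(y)>v(y)+\Delta$.
\end{itemize}
Then $a$ follows $v$ within $O(\Delta/\theta)$.
\end{lemma}

\begin{proof}
Let $y\in a$. Choose $p\in L_1$ at distance $1$ or $4$ from the crossing point, so that $L_2$ weakly separates $p$ from $\pi(y)$ and $|p-\pi(y)|\ge3/2$. Lemma~\ref{lem:basic}(iii), with $t=-\Delta-31\delta$, gives $y_1$ with $|\pi(y_1)-p|\le15\delta$ and
\[
-\Delta-61\delta\le(h-v)(y_1)<-\Delta .
\]
Thus $y_1\in a$. Its projection is at distance at least $\theta/4$ from $L_2$, on the same side as $p$. So the segment from $\psi(y_1)$ to $\psi(y)$ passes over $L_2$ at a parameter $\lambda\ge\theta/400$. By Lemma~\ref{lem:basic}(ii), some $w\in a$ has $\psi(w)$ within $5\delta$ of that point. Therefore
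\[
\Delta\ge(h-v)(w)\ge\lambda\,(h-v)(y)-\Delta-71\delta ,
\]
which gives $(h-v)(y)\le O(\Delta/\theta)$. For $y\notin a$, exchange the roles of the two lines and of $a$ and its complement.
\end{proof}

\subsection{Comparing Two Half-Spaces}

A \emph{marked half-space} is a half-space $a$ together with an affine function $v_a$, where $\|v_a\|\le1$, that it follows within $O_n(\delta)$. We say that three affine functions \emph{meet at} $q$ if they agree at $q$ and their gradients span a triangle of area $\Omega_n(1)$.

Let $a,b$ be marked half-spaces with $|\nabla(v_a-v_b)|=\Omega_n(1)$. Put
\[
L_{ab}=\{p\in\R^2:v_a(p)=v_b(p)\},
\qquad
K_{ab}=\conv\pi(a\setminus b).
\]
In exact geometry, $K_{ab}$ would be bounded by the line $L_{ab}$. We measure the deviation at $q\in L_{ab}$ by
\[
g_{ab}(q)=\max\{(v_b-v_a)(p):\ p\in K_{ab},\ p-q\perp L_{ab}\}.
\]
This is a concave function on an interval of length at most $82$.

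We first record its basic behaviour. Suppose that $a$ and $b$ follow their functions within $\Delta=O_n(\delta)$. Then $g_{ab}\le2\Delta$. If $p\in D_9$ and $(v_a-v_b)(p)\ge2\Delta+100\delta$, then Lemma~\ref{lem:basic}(iii), applied to $(v_a+v_b)/2$ with $t=0$, gives an element of $a\setminus b$ that projects within $15\delta$ of $p$. By convexity,
\begin{equation}\label{eq:inner}
K_{ab}\supseteq\{p\in D_8:(v_a-v_b)(p)\ge2\Delta+200\delta\}.
\end{equation}
Hence $g_{ab}$ is defined on $L_{ab}\cap D_7$ and satisfies $|g_{ab}|=O_n(\delta)$ there. Being concave, it is $O_n(\delta)$-Lipschitz on $L_{ab}\cap D_6$.

Now let $q\in L_{ab}\cap D_5$ and $|p-q|=O_n(\delta)$, and let $q'$ be the orthogonal projection of $p$ onto $L_{ab}$. By \eqref{eq:inner}, the section of $K_{ab}$ perpendicular to $L_{ab}$ at $q'$ extends at least distance $1$ into the side $v_a>v_b$. Consequently
\begin{equation}\label{eq:member}
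p\in K_{ab}\iff(v_b-v_a)(p)\le g_{ab}(q'),
\qquad
g_{ab}(q')=g_{ab}(q)+O_n(\delta^2).
\end{equation}
The error here is of second order. This is what allows us to work below the accuracy of the chart.

\begin{lemma}\label{lem:triangle}
Let $a,b$ be as above and let $q\in L_{ab}\cap D_5$.
\begin{enumerate}[label=(\roman*)]
\item If $e$ is a marked half-space and $v_a,v_b,v_e$ meet at $q$, then
\[
g_{ae}(q)\le g_{ab}(q)+g_{be}(q)+s .
\]
\item If $\|v_a\|\le1/2$, then $g_{ab}(q)+g_{ba}(q)\ge-2s$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0\le\tau\le\delta$, define $p$ by
\[
(v_b-v_a)(p)=g_{ab}(q)+\tau,
\qquad
(v_e-v_b)(p)=g_{be}(q)+\tau .
\]
Then $|p-q|=O_n(\delta)$. By \eqref{eq:member}, for a suitable $\tau=O_n(\delta^2)$, no point within $\delta^2$ of $p$ belongs to $K_{ab}\cup K_{be}$. Since $a\setminus e\subseteq(a\setminus b)\cup(b\setminus e)$, no such point belongs to $\pi(a\setminus e)$. The set $a\setminus e$ is closed, so \eqref{eq:base} gives $p\notin K_{ae}$. Using \eqref{eq:member} again,
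\[
g_{ab}(q)+g_{be}(q)+2\tau=(v_e-v_a)(p)>g_{ae}(q)-O_n(\delta^2).
\]

(ii) Let $f$ be affine with $f(q)=0$ and with gradient of length $1/10$ parallel to $L_{ab}$. The chart provides a marked half-space $e$ with $v_e=v_a+f$. Add the inequalities given by (i) for the triples $(a,b,e)$ and $(b,a,e)$.
\end{proof}

We also use the following \emph{concavity rule}. Let $g$ be concave on an interval of length at most $82$. Suppose that $g(m)\le O(s)$, and that $g\ge-O(s)$ at two points on opposite sides of $m$, each at distance at least $1/2$ from $m$. Then $g\le O(s)$ on the whole interval. Indeed, beyond $m$, the function lies below the extension of the chord that ends at $m$.

\subsection{Tight Pairs}

All marked half-spaces from here on have $\|v_a\|\le1/2$. We call a pair $a,b$ as in the previous subsection \emph{tight} if $g_{ab}\le O(s)$ and $g_{ba}\le O(s)$ everywhere, that is, if
\[
v_b-v_a\le O(s)\ \text{ on }a\setminus b
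\qquad\text{and}\qquad
v_a-v_b\le O(s)\ \text{ on }b\setminus a .
\]
The chart itself gives only $O(\delta)$ in place of $O(\delta/n)$. The constants in this definition must not depend on $n$. Each of Lemmas~\ref{lem:split} and~\ref{lem:two} increases them by an absolute factor, and these lemmas are nested only five times.

Let $\xi$ and $\eta$ be the two coordinate functions of $\R^2$, each divided by $10$. Put
\[
v_1=\tfrac1{10}+\tfrac12\xi-\tfrac{\sqrt3}2\eta,\qquad
v_2=\tfrac1{10}+\tfrac12\xi+\tfrac{\sqrt3}2\eta,\qquad
v_3=\tfrac1{10}-\xi .
\]
These functions meet at $0$. Their zero lines bound an equilateral triangle of inradius $1$ centred at $0$. The gain in precision comes from the next lemma.

\begin{lemma}\label{lem:short}
There is a tight pair $b,b'$ with $v_b=v_1$ and $v_{b'}=v_1+\xi/n$.
\end{lemma}

\begin{proof}
Put $R=v_1-\eta/n$ and $C=\rho(\{\xi\le-8\delta\})$. Choose half-spaces $a,a',b_1,b_1'$ that follow, within $\delta$, the functions
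\[
R,\qquad R-\xi,\qquad R+\eta,\qquad R+\eta+\xi+5\delta .
\]
For $k\le n$ we construct half-spaces $b_k$ and $b_k'$ that follow $R+\eta/k$ and $R+(\eta+\xi)/k$ within $O_n(\delta)$ and satisfy the exact relations
\begin{equation}\label{eq:inv}
(b_k\setminus b_k')\cap(a\setminus a')=\emptyset,
\qquad
b_k'\cap C\subseteq b_k .
\end{equation}
For $k=1$, the first relation holds because $\xi\le-3\delta$ on $b_1\setminus b_1'$ and $\xi\ge-2\delta$ on $a\setminus a'$. The second holds because $\xi\ge-7\delta$ on $b_1'\setminus b_1$ and $\xi<-7\delta$ on $C$.

Assume \eqref{eq:inv} for $k$. The closed sets $a\cap b_k$ and $Y\setminus(a'\cup b_k')$ are disjoint, so there is a half-space $b_{k+1}$ with
\[
a\cap b_k\subseteq b_{k+1}\subseteq a'\cup b_k' .
\]
Next, $a\cap b_k'\cap C\subseteq a\cap b_k\subseteq b_{k+1}$. Hence there is a half-space $b_{k+1}'$ that contains $a\cap b_k'$ and misses $C\setminus b_{k+1}$. This gives the second relation for $k+1$. An element of $b_{k+1}\cap(a\setminus a')$ lies in $a\cap b_k'$ and so in $b_{k+1}'$, which gives the first.

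To locate $b_{k+1}$, apply Lemma~\ref{lem:pin} with $L_1=\{\eta=0\}$ and $L_2=\{\eta+(k+1)\xi=0\}$. The function $R+\eta/(k+1)$ agrees on $L_1$ with the functions followed by $a$ and $b_k$, and on $L_2$ with those followed by $a'$ and $b_k'$.

To locate $b_{k+1}'$, use $L_1=\{\eta+\xi=0\}$ and $L_2=\{\xi=-10\delta\}$. The function $R+(\eta+\xi)/(k+1)$ agrees on $L_1$ with the functions followed by $a$ and $b_k'$. On $L_2$ it is within $O(\delta)$ of the function followed by $b_{k+1}$, and every element that projects within $15\delta$ of $L_2$ lies in $C$. In both applications the lines meet near $0$ at an angle of at least $45^\circ$. The error thus grows by a bounded factor per step, which completes the construction.

Let $b=b_n$ and $b'=b_n'$, so that $L_{bb'}=\{\xi=0\}$. By \eqref{eq:inv}, $\xi>-8\delta$ on $b'\setminus b$. Hence $g_{b'b}\le8s$, and Lemma~\ref{lem:triangle}(ii) gives $g_{bb'}\ge-10s$ on $L_{bb'}\cap D_5$. By the concavity rule, it remains to prove that $W=g_{bb'}(0)$ is at most $O(s)$.

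By concavity, $g_{bb'}\ge W/2-5s$ at the points $(0,\pm2)$. By \eqref{eq:base}, there are $y_\pm\in b\setminus b'$ that project within $O_n(\delta)$ of $(0,\pm2)$ and have $\xi(y_\pm)\ge nW/2-6\delta$. Since they lie in $b$ but not in $b'$,
\[
(h-R)(y_\pm)=\pm\frac1{5n}+O_n(\delta).
\]
So the segment $[\psi(y_-),\psi(y_+)]$ has a point at height $12\delta$ below the graph of $R$. Lemma~\ref{lem:basic}(ii) gives $w\in b\setminus b'$ with
\[
-18\delta\le(h-R)(w)\le-6\delta,
\qquad
\xi(w)\ge nW/2-7\delta .
\]
The half-space $a$ follows $R$ within $\delta$, so $w\in a$. By \eqref{eq:inv}, also $w\in a'$. Therefore $(h-R)(w)\le-\xi(w)+\delta$, and $\xi(w)\le19\delta$. It follows that $W\le52s$.
\end{proof}

A tight pair passes its precision on to half-spaces in other directions.

\begin{lemma}\label{lem:split}
Let $a,b$ be a tight pair and let $\|u\|\le1/2$. Suppose that $v_a,v_b,u$ meet at $q\in D_3$. Then there is a marked half-space $e$ with $v_e=u$ such that the pairs $a,e$ and $e,b$ are tight.
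\end{lemma}

\begin{proof}
Choose $\sigma$ with $s\le\sigma=O(s)$ and $g_{ab},g_{ba}\le\sigma$. Consider the closed sets
\[
A=a\cap\rho(\{u-v_a\ge2\sigma\}),
\qquad
B=\rho(\{v_b-u\ge0\})\setminus b .
\]
A common element would lie in $a\setminus b$ and, by \eqref{eq:base}, would satisfy $v_b-v_a\ge2\sigma-2\delta^2>\sigma$. Hence $A$ and $B$ are disjoint. Let $e$ be a half-space that contains $A$ and misses $B$. Apply Lemma~\ref{lem:pin} to
\[
L_1=\{u-v_a=2\sigma+15\delta\},
\qquad
L_2=\{v_b-u=15\delta\}.
\]
These lines meet within $O_n(\delta)$ of $q$ at an angle $\Omega_n(1)$, so $e$ follows $u$ within $O_n(\delta)$.

By the choice of $e$, we have $g_{ae}\le2\sigma$ and $g_{eb}\le0$. Lemma~\ref{lem:triangle}(i) now gives
\begin{align*}
g_{ea}(q)&\le g_{eb}(q)+g_{ba}(q)+s\le2\sigma,\\
g_{be}(q)&\le g_{ba}(q)+g_{ae}(q)+s\le4\sigma .
\end{align*}
By Lemma~\ref{lem:triangle}(ii), both $g_{ea}$ and $g_{be}$ are at least $-4\sigma$ in $D_5$. The concavity rule bounds both by $O(s)$ everywhere.
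\end{proof}

\begin{lemma}\label{lem:two}
Let $a,b$ be marked half-spaces, and let $q_1,q_2\in D_3$ be at distance at least $1$. Suppose that for $i=1,2$ there is a marked half-space $e_i$ that is tight with both $a$ and $b$, such that $v_a,v_b,v_{e_i}$ meet at $q_i$. Then $a,b$ is a tight pair.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:triangle}(i), both $g_{ab}$ and $g_{ba}$ are at most $O(s)$ at $q_1$ and $q_2$. By part (ii), both are at least $-O(s)$ at these points. By concavity, they are also at least $-O(s)$ at the midpoint $m$. Their sum is concave, is at least $-2s$ on $L_{ab}\cap D_5$, and is at most $O(s)$ at $q_1$. By the concavity rule, the sum is at most $O(s)$ at $m$. Hence so is each summand. A second application of the rule, to each summand at $m$, finishes the proof.
\end{proof}

\subsection{The Descent}

We now obtain a family of half-spaces, covering all small slopes, whose members are consistent with one another up to $O(s)$.

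\begin{lemma}\label{lem:family}
For every $v$ with $\|v\|\le10^{-6}$ there is a half-space $a_v$ following $v$ within $O_n(\delta)$, such that for any two of them
\[
w-v\le O(s)\quad\text{on }a_v\setminus a_w .
\]
\end{lemma}

\begin{proof}
Let $r_1=b$ be the half-space of Lemma~\ref{lem:short}. The functions $v_1$, $v_1+\xi/n$, and $v_2$ meet at $0$. Lemma~\ref{lem:split} gives $r_2$, marked by $v_2$ and tight with $r_1$. Applied to $r_1,r_2$, it gives $r_3$, marked by $v_3$ and tight with both.

Put $\kappa=10^{-3}$. For $\|u\|\le\kappa$, the set
\[
T_u=\{p\in\R^2:u(p)\le v_i(p)\text{ for }i=1,2,3\}
\]
is a triangle with $D_{0.9}\subset T_u\subset D_3$. At each vertex, $u$ meets two of the $v_i$. Lemma~\ref{lem:split} gives a half-space $a_u$, marked by $u$ and tight with $r_1$ and $r_2$. By Lemma~\ref{lem:two}, applied at the two vertices where $u=v_3$, it is also tight with $r_3$. All constants are uniform in $u$.

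We claim that $a_u,a_v$ is tight whenever $\|u\|,\|v\|\le\kappa$, $|\nabla(u-v)|\ge\kappa/4$, and the line $\{u=v\}$ meets $D_{0.1}$. This line crosses the boundary of $T_v$ at two points at distance more than $1$ from each other. At each of them, the sine of its angle with the side is at least $0.8/3.1$. So $u$, $v$, and one of the $v_i$ meet there, and Lemma~\ref{lem:two} proves the claim.

Finally, let $\|v\|,\|w\|\le10^{-6}$ and $y\in a_v\setminus a_w$. Suppose that $t=(w-v)(y)$ is positive. We already know that $t=O_n(\delta)$. Choose a linear function $f$ with $f(y)=0$ and $|\nabla f|=\kappa/2$, and put $u=v+f+t/2$. The claim applies to both pairs $u,v$ and $u,w$. Moreover,
\[
(u-v)(y)=(w-u)(y)=t/2 .
\]
Since $y$ lies in $a_v\setminus a_u$ or in $a_u\setminus a_w$, we get $t=O(s)$.
\end{proof}

\begin{lemma}\label{lem:descent}
There is a chart $(Y',h')$ with $Y'\subsetneq Y$.
\end{lemma}

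\begin{proof}
Put $M=10^{11}$. By Lemma~\ref{lem:basic}(iii), choose $x_\pm'\in Y$ with $\psi(x_\pm')$ within $15\delta$ of $(0,0,\pm40/M)$. Let $Y'=\rho(\{x_1,x_2,x_3,x_+',x_-'\})$. As in Lemma~\ref{lem:basic}(i), $|h|\le41/M$ on $Y'$. In particular $x_+\notin Y'$, so $Y'\subsetneq Y$.

For $y\in Y'$ define
\[
\tilde h(y)=\sup\{w(y):\ \|w\|\le10^{-6},\ y\notin a_w\}.
\]
Suppose that every $a_w$ follows $w$ within $\Delta=O_n(\delta)$. Then $\tilde h(y)\le h(y)+\Delta$, and the constant function $w=h(y)-2\Delta$ shows that $\tilde h(y)\ge h(y)-2\Delta$. For $\|v\|\le10^{-6}$, Lemma~\ref{lem:family} and the definition of $\tilde h$ give
\begin{equation}\label{eq:sharp}
\tilde h\le v+O(s)\ \text{ on }a_v\cap Y',
\qquad
\tilde h\ge v\ \text{ on }Y'\setminus a_v .
\end{equation}

Let $\ell$ be the affine function that agrees with $\tilde h$ at $x_1,x_2,x_3$, so that $\|\ell\|=O_n(\delta)$. Put $h'=M(\tilde h-\ell)$. Then $h'(x_j)=0$ and $h'(x_\pm')=\pm40+O_n(\delta)$, so condition (i) of a chart holds.

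If $\|v\|\le10^4$, then $\|v/M+\ell\|\le10^{-6}$. By \eqref{eq:sharp}, the half-space $a_{v/M+\ell}\cap Y'$ follows $v$, with respect to $h'$, within $O(Ms)\le C_0\delta/n$, where $C_0$ is an absolute constant. Fixing $n\ge C_0$ gives condition (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:start} and~\ref{lem:descent} produce an infinite strictly decreasing sequence of subsets of the finite set $E$. This is the required contradiction.
\end{proof}

\section{Domain Specific Results}\label{sec:domain}

\subsection{Closure Systems over Point Sets}

On a dense point set, Theorem~\ref{thm:main} rules out both a small enlargement of the closure $A\mapsto\conv(A)\cap E$ and an approximation of the class of linear classifiers. We say that $H\subseteq E$ \emph{agrees} with an affine function $f$ on $\R^d$, where $|\nabla f|=1$, if $f\ge-\eps$ on $H$ and $f\le\eps$ on $E\setminus H$.

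\begin{corollary}\label{cor:points}
There is an absolute constant $c'>0$ such that the following holds for $d\ge3$ and $\eps<c'$. Let $E$ be a finite subset of the unit ball $U$ of $\R^d$ with $d_H(E,U)\le\eps$. Then no Kakutani closure system $(E,\rho)$ has either of the following properties.
\begin{enumerate}[label=(\alph*)]
\item For every non-empty $A$, the set $\rho(A)$ contains $\conv(A)\cap E$ and lies within distance $\eps$ of $\conv A$.
\item Every half-space agrees with some $f$, and every $f$ agrees with some half-space.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases, $\rho(A)$ lies within $2\eps$ of $\conv A$. Hence $Y=\rho(E\cap\frac14U)$ lies in $\frac12U$, and $\conv Y$ contains $\frac15U$. Let $A\subseteq Y$ and $z\in\conv A$, and let $N$ be the set of points of $E$ within $5\eps$ of $z$. We show that every half-space $H\supseteq A$ meets $N$.

In case (b), let $H$ agree with $f$. Then $f(z)\ge-\eps$. A point of $E$ within $\eps$ of $z+4\eps\nabla f$ has $f\ge2\eps$, so it lies in $H\cap N$.

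In case (a), each $x\in A$ lies outside $\conv(E\setminus H)$. Hence some ball of radius $4\eps$ with $x$ on its boundary misses $E\setminus H$. The concentric ball of radius $2\eps$ then lies in $\conv H$. Taking convex combinations, $\conv H$ contains a ball of radius $2\eps$ centred within $4\eps$ of $z$. This ball contains a point of $N$, which belongs to $H$ by (a).

By the Kakutani property, $\rho(A)$ meets $\rho(N)$, and so has a point within $7\eps$ of $z$. Thus $Y$ is a Kakutani $7\eps$-model, contrary to Theorem~\ref{thm:main}.
\end{proof}

By the characterization in~\cite{SHW}, it follows that in any closure system on such a set satisfying (a) or (b), the greedy algorithm fails to return a partition for some two sets with disjoint closures.

\subsection{Closure Systems over Grids}

On an integer grid, Theorem~\ref{thm:main} gives a lower bound of the largest possible order. This contrasts with the logarithmic error of planar digital segments~\cite{CPS}.

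\begin{corollary}
For $d\ge3$, every Kakutani closure system on $\{-N,\dots,N\}^d$ has a non-empty set $A$ with $d_H(\rho(A),\conv A)\ge cN$.
\end{corollary}

\subsection{Closure Systems over Graphs}\label{sec:graphs}

In the geodesic closure system of a graph, a vertex set is closed if it contains all shortest paths between its members. Theorem~\ref{thm:main} applies to these systems under any placement of the vertices.

For bipartite graphs, the literature suggests a much simpler obstruction. Bipartite Kakutani graphs are isometric subgraphs of hypercubes. It is stated in~\cite{CKM}, following~\cite{Chepoi94}, that the class is closed under partial cube minors, which include projections onto a subset of the coordinates. The $4$-cube with one vertex removed, $Q_4^-$, is listed there as a forbidden minor. This would exclude Example~\ref{ex:tetra} altogether, since $Q_4^-$ is the graph of cells of that arrangement. However, this obstruction does not hold.

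\begin{proposition}
Some isometric subgraph of the $7$-cube is Kakutani and projects onto $Q_4^-$.
\end{proposition}

\begin{proof}
Let $V$ consist of the vectors $(p_0,p_1,p_2,p_3,k_1,k_2,k_3)\in\{0,1\}^7$ that satisfy, whenever $\{i,j,l\}=\{1,2,3\}$,
\[
p_0=p_i=1\ \Rightarrow\ k_i=1,
\qquad
p_j=p_l=1\ \Rightarrow\ k_i=0 .
\]
Its projection onto the $p$-coordinates omits exactly $(1,1,1,1)$. The subgraph induced by $V$ is isometric. To pass from one vertex to another, first lower the $p$-coordinates that must be lowered, then change the $k$-coordinates, and then raise the remaining $p$-coordinates. The closed sets are therefore intersections of coordinate half-spaces~\cite[Lemma~1]{CKM}.

Let $A,B$ be disjoint non-empty closed sets. Let $\sigma_A$ and $\sigma_B$ record the values of all coordinates that are constant on $A$ and on $B$. If they conflict, that coordinate separates $A$ and $B$. Otherwise their union is a partial assignment with no extension in $V$. Setting the unassigned $p$-coordinates to $0$ shows that it contains a forbidden pattern. This is either a triple violating one of the six implications, or $p_0=p_1=p_2=p_3=1$.

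If $\sigma_A$ or $\sigma_B$ contains all but one of the conditions of the pattern, it contains the negation of the last one, which is impossible. The only remaining case splits the four $p$-coordinates into two pairs. Then the corresponding $k_i$ is constant on $A$ and on $B$ with different values, again a conflict.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}

From dimension three on, finiteness, exact half-space separation, and closeness to Euclidean convexity cannot all be had, although any two of them can. The constant $c$ given by our proof is extremely small, and we have not tried to optimize it. Its true value is open.

Theorem~\ref{thm:main} assumes that all closures are close to convex hulls. One could ask only that a finite Kakutani system contain a given point set in $\R^3$ and realize its linear dichotomies as half-spaces. The power set does this trivially. We do not know whether it can be done with half-spaces of bounded VC-dimension. Nor do we know whether the theorem survives if the approximation is required only for closures of two points.

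Finally, the construction in Lemma~\ref{lem:short} depends on the two sides of a separation being exact complements. Seiffarth, Horv\'ath, and Wrobel~\cite{SHW} suggested studying \emph{almost} Kakutani systems, in which the two sides only have to cover most of the ground set. Whether such systems can approximate convexity in $\R^3$ remains open.

\end{document}
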